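# Gaussian Moment Matching Separates Spectrally Normalized Networks from Small Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization is the standard way to bound the Lipschitz constant of a GAN discriminator, and it is now known to lose nothing when networks may be arbitrarily large. This study asks what it loses on functions that small networks can compute, and gives two results. First, let two distributions on $\mathbb R^n$ share their moments up to degree $m$ with $N(0,I/n)$. Consider a network of any width, with $K$ layers of coordinatewise 1-Lipschitz activations and product of spectral norms $\Gamma$. We prove that its mean outputs under the two distributions differ by $O(\Gamma m^{-1/3}\log^2(Km))$. Second, for infinitely many $n$, we construct a ReLU network of polynomial size that is 1-Lipschitz on $\mathbb R^n$, but whose approximation to a fixed accuracy on unit-scale data requires $\Gamma\log^2(Kn)=\Omega(n^{1/3})$. For bounded $\Gamma$, the depth must be $\exp(\Omega(n^{1/6}))$ whatever the width. No complexity assumption is used. The bounds extend to the MMD and repulsive losses and, with the number of neurons in place of the depth, to ReLU networks certified by LipSDP.

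## 1 Introduction

Training a generative adversarial net (GAN) usually requires a Lipschitz constraint on the discriminator. A gradient penalty acts on the function that the network computes (Gulrajani et al., 2017). Spectral normalization acts on each layer, so that the product of the layer norms certifies the constraint (Miyato et al., 2018).

Wang, Sun and Halgamuge (2019) trained MMD-GANs (Li et al., 2017) with a repulsive loss, and normalized each convolution by its true operator norm. They observed that the normalized discriminator gave nearly the same output on all inputs. To compensate, they multiplied every layer by a constant, and tested overall gains from 16 to 256. They also tried a gradient penalty in place of normalization. This raises a basic question: can normalization with a moderate gain express the discriminators that a gradient constraint allows?

Without a limit on size, it can. Normalized ReLU networks are dense in the 1-Lipschitz maps (Goujon, 2026), as are several related architectures (Murari et al., 2026). Lower bounds for generic Lipschitz functions would not settle the question either, since unconstrained networks also need exponential size for those. The case that matters is a function already computed by a small network whose true Lipschitz constant is one.

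In this paper, we give a negative answer in that case. It follows from a general property: a normalized network of moderate gain and depth cannot distinguish distributions whose low-order moments are Gaussian, however wide it is. Error-correcting codes provide two such distributions that are far apart, and a decoder provides a small Lipschitz network that separates them. The main tool is a dimension-free approximation of a smoothed nonnegative function by the square of a low-degree polynomial.

Section 2 defines the networks and losses. Section 3 states the moment-matching theorem, and Section 4 gives the separation and its consequences. Section 5 relates the results to earlier work. The main proofs are in the appendices.

## 2 Spectrally Normalized Discriminators

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The letters $c,C$ denote positive absolute constants that may change from line to line.

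Let $\mathcal N(K,\Gamma)$ be the set of maps
$$D=A_K\circ\sigma_K\circ A_{K-1}\circ\cdots\circ\sigma_1\circ A_0,\qquad \prod_{i=0}^K\|A_i\|\le\Gamma .$$
Each $A_i$ is affine, and $\|A_i\|$ is the spectral norm of its linear part. Each $\sigma_i$ applies a 1-Lipschitz function to every coordinate, and different neurons may use different functions. The widths, biases and output dimension are unrestricted. We call $\Gamma$ the *gain*. It is the coefficient denoted $C^K$ by Wang et al. (2019).

The class contains dense and convolutional networks with ReLU, leaky ReLU or 1-Lipschitz spline activations. It contains MaxMin layers (Anil et al., 2019), which apply an absolute value between two orthogonal maps. It also contains the residual layers $x-2W^\top\mathrm{ReLU}(Wx+b)$ with $\|W\|\le1$ (Meunier et al., 2022). To see this, add rows to $W$ to make it an isometry, and use the activation $t-2\,\mathrm{ReLU}(t+b_i)$ on the original rows and the identity on the others.

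For a data distribution $P$ and a generated distribution $Q$, the discriminator losses of Wang et al. (2019) have the form
$$L_{D,\lambda}(P,Q)=\lambda\,\mathbb E_{P\otimes P}\psi_1(\Delta)-(\lambda-1)\,\mathbb E_{P\otimes Q}\psi_2(\Delta)-\mathbb E_{Q\otimes Q}\psi_3(\Delta),\tag{1}$$
where $\Delta(x,y)=|D(x)-D(y)|$. The attractive MMD loss has $\lambda=-1$, and the repulsive loss has $\lambda=1$. We allow any 1-Lipschitz profiles $\psi_i$. These include the Gaussian kernel of unit bandwidth, the rational quadratic kernel, and their bounded Gaussian kernel.

## 3 Moment Matching

In this section, we state the general bound and outline its proof. Call a distribution on $\mathbb R^n$ **$m$-Gaussian** if its moments of total degree at most $m$ exist and equal those of $N(0,I/n)$. We always take $m\ge2$, so such data have unit scale: $\mathbb E|X|^2=1$. Put
$$\varepsilon(K,m)=m^{-1/3}\log^2(Km).$$

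**Theorem 1.** *Let $n,K\ge1$, $m\ge2$ and $D\in\mathcal N(K,\Gamma)$. There is a polynomial map $p$ of degree at most $m/4$ such that, simultaneously for all $m$-Gaussian distributions $P$ on $\mathbb R^n$,*
$$\big(\mathbb E_P|D-p|^2\big)^{1/2}\le C\,\Gamma\,\varepsilon(K,m).$$
*Consequently, any two $m$-Gaussian distributions $P,Q$ satisfy*
$$|\mathbb E_PD-\mathbb E_QD|\le C\,\Gamma\,\varepsilon(K,m).$$

Neither the dimension nor the width appears in the bound. For polynomial depth, constant gain and constant error, polylogarithmically many degrees suffice.

If $P$ could be coupled to the Gaussian with a small displacement, the bound on the means would hold for every Lipschitz function. Section 4 shows that such a coupling need not exist. We use a signed substitute: smooth a function with Gaussian noise, keep its low-degree part, and evaluate that polynomial under $P$. The resulting quadratic transport cost is small at the input, and no affine contraction increases it.

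The difficulty lies in the activations, since a nonlinear contraction can increase a signed cost. We show that a smoothed nonnegative function is very close to the square of a low-degree polynomial. The square is nonnegative everywhere, and moment matching transfers the approximation error to $P$. The error is small enough to be summed over all $K$ layers.

## 4 Spectral Normalization versus Gradient Constraints

In this section, we apply Theorem 1 to approximation, to GAN losses, and to other Lipschitz certificates.

### 4.1 A Small Lipschitz Network That Is Hard to Normalize

**Theorem 2.** *There is a constant $c_0>0$ with the following property. For infinitely many $n$, there are $\lfloor n/50\rfloor$-Gaussian distributions $P_+,P_-$ on $\mathbb R^n$ and a ReLU network $f:\mathbb R^n\to[-c_0,c_0]$ such that:*

1. *$f$ has $n^{O(1)}$ parameters and is 1-Lipschitz on $\mathbb R^n$.*
2. *Under $P_\pm$, we have $f(X)=\pm c_0$ with probability at least $1-e^{-c_0n}$.*
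3. *Let $P=(P_++P_-)/2$. If $D\in\mathcal N(K,\Gamma)$ and $\mathbb E_P|D-f|\le c_0/2$, then*
$$\Gamma\log^2(Kn)\ge c\,n^{1/3}.$$

Thus the depth is at least $n^{-1}\exp(c\,n^{1/6}\Gamma^{-1/2})$ at every width. This is superpolynomial whenever $\Gamma\le n^{1/3-\delta}$ for a fixed $\delta>0$.

The example also limits certified robustness. Draw a uniform label $Y=\pm1$ and then $X\sim P_Y$. The classifier $\operatorname{sign}f$ is correct throughout the open ball of radius $c_0$ around $X$, except with exponentially small probability. A scalar $D\in\mathcal N(K,\Gamma)$ certifies radius $r$ through its gain only when $YD(X)\ge\Gamma r$. Applying Theorem 1 to $D/\Gamma$, clipped to $[-r,r]$, gives
$$\Pr[YD(X)\ge\Gamma r]\le\tfrac12+C\,\varepsilon(K,n)/r .$$
At polynomial depth and fixed radius, this certified accuracy is at most $\frac12+o(1)$, for every gain.

### 4.2 MMD and Repulsive Losses

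**Corollary 3.** *For $m$-Gaussian $P,Q$, every $D\in\mathcal N(K,\Gamma)$, and every loss (1) with 1-Lipschitz profiles,*
$$|L_{D,\lambda}(P,Q)-L_{D,\lambda}(P,P)|\le C(1+|\lambda|)\,\Gamma\,\varepsilon(K,m).$$

For example, take the data $P=(P_++P_-)/2$ and the generator $Q=P_+$, which drops one of two well-separated classes. Use the Gaussian kernel and a fixed $\lambda$. At polynomial depth and gain at most $n^{1/3-\delta}$, the loss of every normalized discriminator tends to zero. In contrast, item 2 of Theorem 2 gives
$$L_{f,\lambda}(P,Q)\to-\tfrac12\big(1-e^{-2c_0^2}\big)<0 .$$
So a small discriminator whose gradient norm never exceeds one detects the missing class.

### 4.3 Other Lipschitz Certificates

One might hope to avoid the lower bound by certifying the whole network at once. Say that a map $D$ has a *quadratic certificate of size $S$ and gain $\Gamma$* if, for all $x,y\in\mathbb R^n$,
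$$\Gamma^2|x-y|^2-|D(x)-D(y)|^2=|g(x)-g(y)|^2+\sum_{\nu=1}^S a_\nu(x)b_\nu(y).\tag{2}$$
Here $g$ maps into a Euclidean space, and $a_\nu,b_\nu$ are arbitrary nonnegative Borel functions.

This includes the semidefinite program LipSDP with diagonal multipliers (Fazlyab et al., 2019), for ReLU networks with any weights and any wiring. That program writes the left side of (2) as a positive semidefinite form in the increments of the inputs and neurons, plus nonnegative multiples of the slope constraints. For a neuron with pre-activation $h$, the constraint term is
$$h_+(x)h_-(y)+h_-(x)h_+(y),$$
where $h_\pm=\max(\pm h,0)$. Hence $S$ is at most twice the number of neurons.

**Theorem 4.** *Theorem 1 and item 3 of Theorem 2 hold, with $S$ in place of $K$, for every map that has a quadratic certificate of size $S\ge1$ and gain $\Gamma$.*

## 5 Discussion

This study shows that a layerwise Lipschitz certificate can cost superpolynomial depth, even for a function computed by a small Lipschitz network. Earlier obstructions concern exact representation or $\ell_\infty$ constraints (Huster et al., 2018; Anil et al., 2019; Zhang et al., 2022; Neumayer et al., 2023). Recent work proves Euclidean universality (Goujon, 2026; Murari et al., 2026) and studies approximation and depth in constrained classes (González-Sanz et al., 2026; arXiv:2612.49038). To our knowledge, Theorem 2 is the first superpolynomial Euclidean lower bound whose target is itself a polynomial-size Lipschitz network.

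It is also known that a bad generator can fool a limited discriminator. Arora et al. (2017) use a generator whose support grows with the number of discriminator parameters. Chen et al. (2022) fool polynomial-size Lipschitz discriminators under a cryptographic assumption. Theorem 1 concerns a smaller class, but it is unconditional, allows unlimited width, and holds for every distribution with the prescribed moments. In form it resembles the theorems that bounded independence fools constant-depth circuits (Braverman, 2010) and quadratic threshold functions (Diakonikolas et al., 2010).

Several ingredients come from other work. Moment matching and codes were used to show hardness of robust classification by Bubeck et al. (2019) and Degwekar et al. (2019). Approximation by low-degree squares is central to the relaxation lower bounds of Lee et al. (2015). Our derivative estimate uses the proof of the level-$k$ inequality (O'Donnell, 2014), and our degree truncation follows the complex-analytic method of Eskenazis and Ivanisvili (2020). Lemma B.2 is an approximate form of the Beurling–Deny criterion for Dirichlet forms. Medians were used to remove rounding errors in ReLU networks by Lu et al. (2021).

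Finally, we note the limits of the results. They concern representation, are asymptotic, and do not predict which constraint trains better on images. Attention layers are not covered. We do not know the best exponent in Theorem 1, although it cannot exceed $1/2$. Indeed, in dimension one the $m$-point Gauss–Hermite rule is $m$-Gaussian and its nodes are at least $c/\sqrt m$ apart. One neuron computing the distance to the nodes separates it from the Gaussian by $c/\sqrt m$.

# Appendices

## A Smoothed Nonnegative Functions Are Nearly Squares

This section proves the analytic lemma behind all the results. Section A.1 collects standard facts, Section A.2 states the lemma, and Section A.3 proves it.

### A.1 Gaussian Preliminaries

Let $\gamma=N(0,I_n)$ and $Z\sim\gamma$. In this section, norms $\|\cdot\|_p$ and expectations refer to $\gamma$, and $\mathrm{sd}$ denotes standard deviation. The operator $T_\zeta$ multiplies the Hermite component of degree $i$ by $\zeta^i$. For $0\le\rho\le1$,
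$$T_\rho g(x)=\mathbb E\,g\big(\rho x+\sqrt{1-\rho^2}\,Z\big).$$
With $\mathcal L=-\sum_a\partial_a^2+x\cdot\nabla$, we have $T_{e^{-t}}=e^{-t\mathcal L}$ and $\nabla^i\mathcal L=(\mathcal L+i)\nabla^i$. We use three dimension-free facts.

**(F1) Hypercontractivity** (O'Donnell, 2014). A polynomial $q$ of degree at most $i$ satisfies $\|q\|_p\le(p-1)^{i/2}\|q\|_2$ for $p\ge2$.

**(F2) Meyer's inequality** (Nualart, 2006, Theorem 1.5.1). There is an absolute constant $C_M$ such that, for $p\in\{2,4\}$,
$$\|\mathcal LF\|_p\le C_M\big(\|F\|_p+\|\nabla^2F\|_p\big).$$
By density, this holds for smooth $F$ whose derivatives grow at most polynomially. It extends to tensor-valued $F$ by applying it to $\langle F,\xi\rangle$ and averaging over a standard Gaussian tensor $\xi$.

**(F3) Complex hypercontractivity** (Weissler, 1979; Epperson, 1989). The operator $T_\zeta$ is a contraction on complex $L^4(\gamma)$ for every $\zeta$ in the lens
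$$\Omega=\{\zeta\in\mathbb C:\ 2|\mathrm{Im}\,\zeta|\le\sqrt3\,(1-|\zeta|^2)\}.$$

### A.2 Main Lemma

**Lemma A.1.** *Let $0<\eta\le1/2$, let $T=T_{\sqrt{1-\eta}}$, and let $j\ge1$ be an integer. There is an integer $\ell=\ell(j,\eta)$ with*
$$1\le\ell\le Cj^{11/2}\eta^{-3/2}$$
*and the following property. For every $n$ and every bounded Borel function $g\ge0$ on $\mathbb R^n$, some real polynomial $q$ of degree at most $\ell$ satisfies*
$$\|Tg-q^2\|_2\le150\cdot2^{-j}\,\mathrm{sd}(g),\qquad \mathbb Eq^2\le\mathbb Eg .$$

The dependence on $\mathrm{sd}(g)$ and the inequality between the means will let us handle arbitrary biases at unlimited width.

### A.3 Proof of Lemma A.1

Put $\beta=\mathbb Eg$ and $s=\mathrm{sd}(g)$. If $s=0$, take $q=\sqrt\beta$. Otherwise $u=Tg$ is smooth and strictly positive. Define
$$f=\sqrt u,\qquad v=f-\sqrt\beta,\qquad V=\big(T(g-\beta)^2\big)^{1/2}.$$
Then $V$ is bounded, $\|V\|_2=s$, and $|u-\beta|\le V$. We work with the norm
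$$\|F\|_*=s^{1/2}\|F\|_4+\beta^{1/2}\|F\|_2 .$$

**Step 1: derivatives of $u$.** Write $g_x(Z)=g(\sqrt{1-\eta}\,x+\sqrt\eta\,Z)$. Differentiating the Gaussian density gives, for $i\ge1$,
$$\nabla^iu(x)=\Big(\frac{1-\eta}{\eta}\Big)^{i/2}\,\mathbb E\big[(g_x(Z)-u(x))\,H_i(Z)\big],$$
where $H_i$ is the Hermite tensor of order $i$, which has mean zero. For a tensor $\Theta$ with $|\Theta|=1$, the polynomial $\langle\Theta,H_i\rangle$ has degree at most $i$ and $L^2$ norm at most $\sqrt{i!}$.

Nonnegativity of $g$ gives $\|g_x-u(x)\|_1\le2u(x)$. We also have $\|g_x-u(x)\|_2\le V(x)$. For $0<\theta\le1$, apply Hölder's inequality with exponent $2/\theta$ on the polynomial. Bound that factor by (F1), and bound the other by interpolation between $L^1$ and $L^2$. This yields
$$|\nabla^iu|\le2\sqrt{i!}\,\Big(\frac2{\theta\eta}\Big)^{i/2}u^{1-\theta}V^\theta.\tag{S1}$$

**Step 2: derivatives of $\sqrt u$.** Faà di Bruno's formula expresses $\nabla^if$ as a sum over the partitions of $\{1,\dots,i\}$. A partition with $r$ blocks, of sizes $i_1,\dots,i_r$, contributes a tensor of norm at most
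$$r!\,u^{1/2-r}\prod_{a=1}^r|\nabla^{i_a}u| .$$
Fix $\kappa\in\{1/2,1\}$ and apply (S1) to each factor with $\theta=\kappa/r$. Since $2/\theta\le4i$, the contribution is at most
$$2^i\,r!\,i_1!\cdots i_r!\,(4i/\eta)^{i/2}\,u^{1/2-\kappa}V^\kappa .$$
The sum of $r!\,i_1!\cdots i_r!$ over all partitions is $i!\,2^{i-1}$, because it counts permutations cut into consecutive blocks. Therefore
$$|\nabla^if|\le\big(8i^{3/2}\eta^{-1/2}\big)^i\min\{V^{1/2},\,Vu^{-1/2}\}.\tag{S2}$$
In particular, every derivative of $f$ is bounded.

Set $B=8(2j)^{3/2}\eta^{-1/2}$. Since $\sqrt\beta\le\sqrt u+\sqrt V$, inequality (S2) gives, for $1\le i\le2j$,
$$|\nabla^iv|\le B^iV^{1/2},\qquad \sqrt\beta\,|\nabla^iv|\le2B^iV .$$
Both bounds also hold for $i=0$, since $v^2\le|u-\beta|$ and $\sqrt\beta\,|v|\le|u-\beta|$. Hence
$$\|v\|_4\le s^{1/2},\qquad \|\nabla^iv\|_*\le3sB^i\quad(0\le i\le2j).\tag{S3}$$

**Step 3: approximation by the semigroup.** By (F2) and the commutation rule,
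$$\|\nabla^i\mathcal L^{r+1}v\|_*\le C_M\|\nabla^{i+2}\mathcal L^rv\|_*+(C_M+i)\|\nabla^i\mathcal L^rv\|_* .$$
Let $C_1=2C_M+1$. Since $2j\le B^2$, induction on $r$ from (S3) shows that
$$\|\nabla^i\mathcal L^rv\|_*\le3sB^i(C_1B^2)^r\qquad(i+2r\le2j).$$
Take $t=1/(2C_1B^2)$. We have $I-e^{-t\mathcal L}=\int_0^te^{-\tau\mathcal L}\mathcal L\,d\tau$, and the semigroup contracts $\|\cdot\|_*$. Thus
$$\|(I-e^{-t\mathcal L})^jv\|_*\le t^j\|\mathcal L^jv\|_*\le3s\,2^{-j}.\tag{S4}$$

**Step 4: truncating the degree.** The map $w(\zeta)=(1-\zeta)/(1+\zeta)$ sends the interior of $\Omega$ onto the sector $|\arg w|<\pi/3$. Hence
$$\phi=\frac{1-w^{3/2}}{1+w^{3/2}}$$
maps it conformally onto the unit disc. This map extends continuously to $\partial\Omega$ with modulus one, and its only zero is a simple zero at $0$.

For $\rho\in(0,1)$, let $\omega_\rho$ be the harmonic measure on $\partial\Omega$ seen from $\rho$, and define
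$$R_\rho=\phi(\rho)^\ell\int_{\partial\Omega}\phi(\zeta)^{-\ell}\,T_\zeta\,\omega_\rho(d\zeta).$$
This operator is a Hermite multiplier, and it is real by conjugation symmetry. By (F3) and Parseval's identity, its norm on both $L^4$ and $L^2$ is at most $\phi(\rho)^\ell$. For $i\ge\ell$, the function $\zeta^i\phi(\zeta)^{-\ell}$ is holomorphic inside $\Omega$ and continuous up to the boundary. So $R_\rho$ multiplies degree $i$ by $\rho^i$. Consequently, $T_\rho-R_\rho$ takes values in the polynomials of degree less than $\ell$.

For $\rho\le e^{-t}$, we have $w(\rho)\ge\tanh(t/2)\ge t/4$, so $\phi(\rho)\le\exp(-(t/4)^{3/2})$. Choose
$$\ell=\lceil2j(4/t)^{3/2}\rceil\le Cj^{11/2}\eta^{-3/2}.$$
Then $\phi(\rho)^\ell\le4^{-j}$ for all such $\rho$. Define
$$M=\sum_{a=1}^j(-1)^{a+1}\binom ja\big(T_{e^{-at}}-R_{e^{-at}}\big).$$
The multiplier $M$ takes values in the polynomials of degree less than $\ell$. It differs from $I-(I-e^{-t\mathcal L})^j$ by an operator of norm at most $2^{-j}$ on both $L^2$ and $L^4$. In particular, $\|M\|_{2\to2}\le1+2^{-j}$.

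**Step 5: squaring.** Let $v_0=f-\mathbb Ef=v-\mathbb Ev$, so that $\|v_0\|_*\le6s$. Put
$$q=\mathbb Ef+(1+2^{-j})^{-1}Mv_0 .$$
Since $Mv_0$ has mean zero, $\mathbb Eq^2\le(\mathbb Ef)^2+\|v_0\|_2^2=\mathbb Ef^2=\beta$.

By (S4) and Step 4, $\|v_0-Mv_0\|_*\le9s\,2^{-j}$. Hence the error $e=f-q$ satisfies $\|e\|_*\le15s\,2^{-j}$. Finally, $u-q^2=2\sqrt\beta\,e+2ve-e^2$, so (S3) gives
$$\|u-q^2\|_2\le2\|e\|_*+\|e\|_*^2/s\le150\,s\,2^{-j}.\qquad\blacksquare$$

## B Proofs of the Moment-Matching Bounds

This section builds the signed coupling and then applies it to networks, losses and certificates.

### B.1 An Almost Positive Coupling

Fix $j,\eta,\ell$ as in Lemma A.1 and put $d=2\ell$. Let $\mu$ have the same moments as $\gamma$ up to degree $4d$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the polynomials of degree at most $d$, and set
$$Ug=\Pi Tg .$$
As a polynomial, $Ug$ is defined at every point, so it can be integrated against $\mu$. By the definition and moment matching,
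$$U1=1,\qquad \mathbb E_\mu Ug=\mathbb E_\gamma g,\qquad \|Ug\|_{L^2(\mu)}\le\|g\|_{L^2(\gamma)}.\tag{S5}$$
For a probability measure $\nu$ and a Borel set $A$, write $\alpha_\nu(A)=\min\{\nu(A),1-\nu(A)\}$.

**Lemma B.1.** *For all nonnegative $a\in L^2(\mu)$ and $b\in L^2(\gamma)$,*
$$\mathbb E_\mu[a\,Ub]\ge-150\cdot2^{-j}\,\mathrm{sd}_\mu(a)\,\mathrm{sd}_\gamma(b).\tag{S6}$$
*For all Borel sets $A,A'$, with $\kappa=\frac12+\frac1{4d}$,*
$$\mathbb E_\mu[1_A\,U1_{A'}]\ge-900\cdot2^{-j/2}\,\alpha_\mu(A)^\kappa\,\alpha_\gamma(A')^\kappa.\tag{S7}$$

*Proof.* By truncation and (S5), it suffices to prove (S6) for bounded $b$. Take $q$ from Lemma A.1 for $g=b$, and let $r=Ub-q^2=\Pi(Tb-q^2)$. This is a polynomial of degree at most $d$, so
$$\|r\|_{L^2(\mu)}=\|r\|_{L^2(\gamma)}\le150\cdot2^{-j}\,\mathrm{sd}_\gamma(b),\qquad \mathbb E_\mu r=\mathbb E_\gamma b-\mathbb E_\gamma q^2\ge0 .$$
Since $a\ge0$, we get $\mathbb E_\mu[a\,Ub]\ge\mathbb E_\mu[ar]\ge\mathrm{Cov}_\mu(a,r)$. The Cauchy–Schwarz inequality gives (S6).

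Now let $a=1_A$, $b=1_{A'}$ and $\alpha=\alpha_\mu(A)\alpha_\gamma(A')$. Inequality (S6) gives the lower bound $-150\cdot2^{-j}\alpha^{1/2}$. For a second bound, moment matching, (F1) and its dual imply $\|Ug\|_{L^4(\mu)}\le3^d\|g\|_{L^{4/3}(\gamma)}$. Hence
$$\mathbb E_\mu[a\,Ub]\ge\mathrm{Cov}_\mu(a,Ub)\ge-3^d\,\|a-\mathbb E_\mu a\|_{L^{4/3}(\mu)}\,\|b-\mathbb E_\gamma b\|_{L^{4/3}(\gamma)}\ge-4\cdot3^d\alpha^{3/4}.$$
Take the geometric mean of the two error terms, with weight $1/d\le1/2$ on the second. This gives (S7). $\blacksquare$

Define a bounded symmetric bilinear form on $L^2(\mu+\gamma)$ by
$$\mathcal E(g,h)=\mathbb E_\mu[gh]+\mathbb E_\gamma[gh]-\mathbb E_\mu[g\,Uh]-\mathbb E_\mu[h\,Ug],$$
and write $\mathcal E(h)=\mathcal E(h,h)$. By (S5), $\mathcal E(1,h)=0$ and
$$\mathcal E(h)\ge\mathbb E_\mu(h-Uh)^2\ge0.\tag{S8}$$

**Lemma B.2.** *For every $h\in L^2(\mu+\gamma)$ and every 1-Lipschitz $\sigma:\mathbb R\to\mathbb R$,*
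$$\mathcal E(\sigma\circ h)\le\mathcal E(h)+Cd^2\,2^{-j/2}\,\mathrm{sd}_\mu(h)\,\mathrm{sd}_\gamma(h).$$

*Proof.* By truncation, we may assume $|h|\le R$. Up to additive constants, which $\mathcal E$ ignores, $h=\int_{-R}^R1_{h>t}\,dt$ and $\sigma\circ h=\int_{-R}^R\sigma'(t)1_{h>t}\,dt$. Therefore
$$\mathcal E(h)-\mathcal E(\sigma\circ h)=2\iint_{-R<s<t<R}\big(1-\sigma'(s)\sigma'(t)\big)\,\mathcal E(1_{h>s},1_{h>t})\,ds\,dt .$$
The factor $1-\sigma'(s)\sigma'(t)$ lies in $[0,2]$. For $s<t$, the functions $a=1_{h\le s}$ and $b=1_{h>t}$ satisfy $ab=0$, so
$$\mathcal E(1_{h>s},1_{h>t})=-\mathcal E(a,b)=\mathbb E_\mu[a\,Ub]+\mathbb E_\mu[b\,Ua].$$
Applying (S7) to both terms gives
$$\mathcal E(h)-\mathcal E(\sigma\circ h)\ge-C\,2^{-j/2}J_\mu J_\gamma,\qquad J_\nu=\int_{\mathbb R}\alpha_\nu(\{h>t\})^\kappa\,dt .$$
By Chebyshev's inequality, $\alpha_\nu(\{h>t\})\le\min\{1,\ \mathrm{sd}_\nu(h)^2/(t-\mathbb E_\nu h)^2\}$. Since $2\kappa-1=1/(2d)$, it follows that $J_\nu\le2(1+2d)\,\mathrm{sd}_\nu(h)$. $\blacksquare$

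### B.2 Proof of Theorem 1

If $\sigma$ is 1-Lipschitz, so is $t\mapsto\sigma(at)/a$ for every $a>0$. Rescaling the layers, we may therefore assume that $\Gamma=1$ and every $\|A_i\|\le1$. Set
$$j=\lceil6\log_2(Km)\rceil,\qquad \eta=C_2\,j^{11/3}m^{-2/3}.$$
The constant $C_2$ is chosen so that the degree in Lemma A.1 satisfies $8\ell\le m$ whenever $\eta\le1/2$.

If $\eta>1/2$, then $\varepsilon(K,m)\ge c$. In this case the constant polynomial $p=D(0)$ suffices, since $\mathbb E_P|D-D(0)|^2\le1$.

Suppose $\eta\le1/2$. Let $\mu$ be the law of $z=\sqrt n\,X$ for $X\sim P$, and regard every layer as a function of $z$. Section B.1 applies because $4d=8\ell\le m$. For vector-valued $h$, put $\mathcal E(h)=\sum_\nu\mathcal E(h_\nu)$. We follow this quantity through the network.

*Input.* We have $Uz_i=\sqrt{1-\eta}\,z_i$, so $\mathcal E(z/\sqrt n)=2(1-\sqrt{1-\eta})\le2\eta$.

*Affine layers.* The matrix $\Sigma=(\mathcal E(h_\nu,h_{\nu'}))_{\nu,\nu'}$ is positive semidefinite by (S8). For $\|W\|\le1$, it follows that
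$$\mathcal E(Wh+b)=\operatorname{tr}(W\Sigma W^\top)\le\operatorname{tr}\Sigma=\mathcal E(h).$$

*Activations.* Each pre-activation vector $h$ satisfies $|h(z)-h(0)|\le|z|/\sqrt n$. Its total variance is therefore at most one under both $\mu$ and $\gamma$. By Cauchy–Schwarz,
$$\sum_\nu\mathrm{sd}_\mu(h_\nu)\,\mathrm{sd}_\gamma(h_\nu)\le1 .$$
So Lemma B.2 shows that an activation layer of any width increases $\mathcal E$ by at most $Cm^22^{-j/2}$.

Summing over the layers and using (S8), we obtain
$$\mathbb E_\mu|D-UD|^2\le\mathcal E(D)\le2\eta+CKm^22^{-j/2}\le2\eta+C/m\le C\,\varepsilon(K,m)^2 .$$
Let $p$ be $UD$, written in the variable $x=z/\sqrt n$. It has degree at most $d\le m/4$ and does not depend on $P$. This proves the first claim. The second follows because $\mathbb E_Pp=\mathbb E_Qp$. $\blacksquare$

### B.3 Proof of Corollary 3

If $X$ and $X'$ are independent and $m$-Gaussian, then $(X,X')/\sqrt2$ is $m$-Gaussian on $\mathbb R^{2n}$. Draw independent standard Gaussian vectors $\omega_1,\omega_2,\dots$ in the output space of $D$. Almost surely, as $W\to\infty$,
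$$\frac1W\sum_{i\le W}\omega_i\omega_i^\top\to I,\qquad N_W(v):=\frac{\sqrt{\pi/2}}W\sum_{i\le W}|\langle\omega_i,v\rangle|\to|v|,$$
where the second limit is uniform on the unit sphere. Fix such a sequence.

Let $\psi$ be 1-Lipschitz. For large $W$, the map
$$(x,x')/\sqrt2\ \mapsto\ \psi\big(N_W(D(x)-D(x'))\big)$$
belongs to $\mathcal N(K+2,3\Gamma)$. Indeed, undoing the scaling costs a factor $\sqrt2$, taking the difference costs $\sqrt2$, and $N_W$ costs $\sqrt{\pi/2}+o(1)$.

Apply Theorem 1 and let $W\to\infty$. The values of $\mathbb E\psi(\Delta)$ under $P\otimes P$, $P\otimes Q$ and $Q\otimes Q$ then differ by at most $C\Gamma\varepsilon(K,m)$. Substituting into (1) completes the proof. $\blacksquare$

### B.4 Proof of Theorem 4

Choose $j$ and $\eta$ as in Section B.2, with $S$ in place of $K$. By (2), both $D$ and $g$ are $\Gamma$-Lipschitz. The case $\eta>1/2$ is therefore handled as before. Assume $\eta\le1/2$, which implies $m\ge8$.

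Discard the products in (2) that vanish identically. Each remaining product satisfies $a_\nu(x)b_\nu(y)\le\Gamma^2|x-y|^2$, so both factors grow at most quadratically. Pass to the variable $z$ as before. For independent $X\sim P$ and $Y\sim N(0,I/n)$,
$$\|a_\nu\|_{L^2(\mu)}\,\|b_\nu\|_{L^2(\gamma)}\le\Gamma^2\big(\mathbb E|X-Y|^4\big)^{1/2}\le4\Gamma^2 .$$

The expression $\mathbb E_\mu[a\,Ub]$ is bilinear in $(a,b)$. It therefore defines a linear functional on finite sums of products $a(x)b(y)$ whose factors grow at most quadratically. By (S5), this functional sends $|h(x)-h(y)|^2$ to $\mathcal E(h)$ for every Lipschitz $h$.

Apply the functional to (2). Using $\mathcal E(g)\ge0$ and (S6), we get
$$\mathcal E(D)\le\Gamma^2\big(2\eta+600\,S\,2^{-j}\big)\le C\,\Gamma^2\varepsilon(S,m)^2 .$$
Both conclusions of Theorem 1 now follow from (S8). The proof of item 3 of Theorem 2, in Section C.3, uses nothing else about $D$. $\blacksquare$

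## C Proof of Theorem 2

This section constructs the two distributions and the network, and then derives the lower bound.

### C.1 The Distributions

We use the following standard facts about algebraic-geometry codes (Garcia and Stichtenoth, 1995; Skorobogatov and Vlăduţ, 1990; Stichtenoth, 2009). For infinitely many $N$, there is a curve over $\mathbb F_{256}$ with at least $N+1$ rational points and genus $g\le N/10$. For $2g-1\le a<N$, its one-point codes $\mathcal C_a\subset\mathbb F_{256}^N$ are nested and have these properties:

- The dimension is $a+1-g$.
- The dual distance is at least $a-2g+2$.
- Given precomputed data of polynomial size, a polynomial-time algorithm corrects $\lfloor(N-a-1-g)/2\rfloor$ errors.

Take $N$ large and $a=\lfloor N/2\rfloor$. Write each symbol as 8 bits in a basis over $\mathbb F_2$, and identify bits with signs. Then $\mathcal C_a$ becomes a subgroup $\mathcal C\subset\{\pm1\}^n$ with $n=8N$. Let $\chi:\mathcal C\to\{\pm1\}$ be a nontrivial character that is trivial on the proper subcode $\mathcal C_{a-1}$.

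The dual distance of $\mathcal C_{a-1}$ exceeds $0.3N$, and each fibre of $\chi$ is a union of its cosets. Hence any $\lfloor n/50\rfloor$ coordinates of a uniform element of either fibre are independent uniform signs.

The decoder corrects at least $0.2N-1\ge n/50$ symbol errors, and so at least that many bit errors. If it fails to return a codeword, let it return the identity of $\mathcal C$. The character $\chi$ is a product of coordinates. Thus a Boolean circuit of polynomial size maps every string to a codeword $\hat y$ and its label $\chi(\hat y)$, and returns $\hat y=y$ whenever the string is within distance $n/50$ of $y\in\mathcal C$.

Let $y$ be uniform on $\chi^{-1}(\pm1)$ and independent of $Z\sim\gamma$. Define $P_\pm$ as the law of
$$X=n^{-1/2}\big(y_1|Z_1|,\dots,y_n|Z_n|\big).$$
Any $\lfloor n/50\rfloor$ coordinates of $X$ are independent $N(0,1/n)$ variables. Hence $P_\pm$ are $\lfloor n/50\rfloor$-Gaussian.

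### C.2 The Network

Set $r=1/100$, $\theta=r/4$ and $c_0=\theta r/2=2\theta^2$. Let $w_i(x)$ be $\sqrt n\,x_i/\theta$ clipped to $[-1,1]$, and define
$$F_y(x)=\min\Big\{\frac r2,\ \Big(r-\frac{\|w(x)-y\|_1}n\Big)_+\Big\},\qquad f=\theta\sum_{y\in\mathcal C}\chi(y)F_y .$$

*Lipschitz constant.* Suppose $F_y(x)>0$, and round $w(x)$ to signs at any threshold in $[-1/2,1/2]$. Each coordinate that disagrees with $y$ contributes at least $1/2$ to $\|w(x)-y\|_1$. There are therefore fewer than $2rn=n/50$ such coordinates, and the decoder returns $y$. In particular, at most one $F_y$ is nonzero at any point, so $|f|\le c_0$.

Each $F_y$ is piecewise affine. It is $(1/\theta)$-Lipschitz because $\|x-x'\|_1\le\sqrt n\,|x-x'|$. Thus $f$ is continuous and piecewise affine, with gradient norm at most one on every piece. Hence $f$ is 1-Lipschitz on $\mathbb R^n$.

*Size.* Divide $[-1/2,1/2]$ into $2n+1$ equal intervals. For each interval $I$, build the following ReLU branch.

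1. Apply to each $w_i$ the ramp that equals $-1$ to the left of $I$, equals $1$ to the right of $I$, and is affine on $I$.
2. Run the decoding circuit, implementing its gates by minimum, maximum and change of sign. Call the outputs $\hat y$ and $\hat\chi$.
3. Compute $\hat F=\min\{r/2,\ (r-\|w-\hat y\|_1/n)_+\}$, and output $\theta\max\{-\hat F,\min\{\hat F,\hat\chi\}\}$.

Suppose no $w_i$ lies in the interior of $I$. Then the circuit receives exact signs, and the branch outputs $\theta\chi(\hat y)F_{\hat y}(x)$. If some $F_y(x)$ is positive, then $\hat y=y$ and this output equals $f(x)$. Otherwise both the output and $f(x)$ are zero.

At most $n$ intervals contain a coordinate of $w$ in their interior. So at least $n+1$ branches output $f(x)$, and the median of all branches equals $f(x)$ for every $x$. A sorting network computes the median with $O(n^2)$ minimum and maximum gates. This proves item 1.

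*Values on the data.* For $X$ generated from the codeword $y$, we have $|w_i(X)-y_i|\le1_{|Z_i|<\theta}$. These indicators are independent and have mean at most $\theta$. By Hoeffding's inequality, $\|w(X)-y\|_1/n\le2\theta=r/2$ with probability at least $1-e^{-2\theta^2n}$. On this event, $f(X)=\chi(y)c_0$. This proves item 2.

### C.3 The Lower Bound

Suppose $\mathbb E_P|D-f|\le c_0/2$. For large $n$, item 2 and the bound $|f|\le c_0$ give
$$\tfrac12\big(\mathbb E_{P_+}D-\mathbb E_{P_-}D\big)\ge c_0\big(1-2e^{-c_0n}\big)-\frac{c_0}2\ge\frac{c_0}4 .$$
By Theorem 1 with $m=\lfloor n/50\rfloor$, the left side is at most $C\,\Gamma\,n^{-1/3}\log^2(Kn)$. This proves item 3. $\blacksquare$
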